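# Diagonal Solutions of Cyclic Systems of Variational Inclusions in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a cyclic system of $N$ variational inclusions built from one $m$-accretive operator $M$ and one mapping $A$ such that $A-\mu I$ is $L$-Lipschitz. For all $N\ge2$ and all positive parameters, the sign of one eigenvalue of an explicit matrix decides whether the system reduces to $0\in Ax+Mx$ for all such operators in all Banach spaces. The criterion also determines which periodic step sizes, with at least one step above $1/\mu$, make the forward–backward iteration converge strongly on this whole class. For $L=\mu$, one such step already permits nonconstant periodic orbits in some uniformly convex and 2-uniformly smooth space.

**Keywords:** system of variational inclusions; accretive operator; diagonal solution; forward–backward iteration; circular metric

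**MSC:** 47H06; 47J22; 47J25

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $X$, let $A:C\to X$, and let $M:C\to2^X$ be $m$-accretive. Given $N\ge2$ and a tuple $\varsigma=(\varsigma_1,\dots,\varsigma_N)$ of positive numbers, we look for points $x_k\in C$ satisfying

$$0\in\varsigma_k(Ax_{k-1}+Mx_k)+x_k-x_{k-1},\qquad k\in\mathbb Z_N. \tag{1}$$

Special cases: For $N=2$ we recover the following system of Ceng, Postolache and Yao [1]:

$$\begin{cases}0\in\varsigma_1(Av+Mu)+u-v,\\ 0\in\varsigma_2(Au+Mv)+v-u.\end{cases} \tag{2}$$

They observe that its solutions with $u=v$ are the solutions of

$$0\in Ax+Mx. \tag{3}$$

The same holds for the *diagonal* solutions of (1), those with $x_1=\dots=x_N$. We ask for which parameters every solution is diagonal. The question has an algorithmic meaning, since the solutions of (1) are the $N$-periodic orbits of

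$$x_k=J^M_{\varsigma_k}(x_{k-1}-\varsigma_kAx_{k-1}),\qquad \varsigma_{k+N}=\varsigma_k, \tag{4}$$

where $J_r^M=(I+rM)^{-1}$.

For $\mu\ge0$ and $L>0$, write $A\in\mathcal A(\mu,L)$ if $A-\mu I$ is $L$-Lipschitz. The $\zeta$-inverse-strongly accretive mappings of [1] belong to $\mathcal A(0,1/\zeta)$. In a 2-uniformly smooth space with constant $c$, they also belong to $\mathcal A(\mu,\mu)$ with $\mu=c^2/\zeta$, by [1, Lemma 4]. The parameter range of [1, Lemma 5] is then $\varsigma_k\le1/\mu$.

Two-parameter systems of variational inequalities were studied by Verma [2] and by Ceng, Wang and Yao [3], and Qin et al. [4] treated inclusions in Banach spaces. These works approximate solutions under conditions that make each step nonexpansive. In Hilbert spaces, longer steps are known to be usable for convex minimization [5,6] and with random relaxations [7]. Goujaud, Dieuleveut and Taylor [8] use cycles to certify that optimization methods fail to converge.

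Our tools come from a different line of work. Two-index distance estimates for accretive operators are due to Crandall and Liggett [9] and Kobayashi [10]. Busenberg, Fisher and Martelli [11] studied the minimal periods of Lipschitz systems, whose discrete version is (1) with $M=0$ and equal parameters. The work closest in method is that of Bravo and Cominetti [12]. They bound the distances between Krasnoselskii–Mann iterates by a recursively defined metric, and prove sharpness by realizing this metric in the supremum norm. We adopt that strategy. Their iteration has no accretive term, and its relaxation parameters lie in $[0,1]$.

In this paper we answer the question for every $N$, every $\varsigma$ and every class $\mathcal A(\mu,L)$ (Theorem 1). The main point is that the natural linear estimate for the distances in a cycle preserves the cone of circular metrics, however long the steps are. Its leading eigenvector can therefore be realized by operators. We deduce that the bound $\varsigma_k\le1/\mu$ admits no exception when $L=\mu$ and the tuple is repeated (Theorem 2). For tuples that violate this bound, we find the exact range of $L$ in which (4) always converges strongly (Theorem 3). Sharpness always refers to the class $\mathcal A(\mu,L)$, in spaces that may depend on the parameters.

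## 2. Preliminaries

An operator $M$ is *accretive* if $\|x-y\|\le\|x-y+r(u-v)\|$ for all $r>0$, $u\in Mx$ and $v\in My$. By Kato's lemma [13], for $x\ne y$ this means that some functional $f$ of norm one satisfies $f(x-y)=\|x-y\|$ and $f(u-v)\ge0$. An accretive operator is *$m$-accretive* if $I+rM$ is onto for every $r>0$. Its resolvents are then nonexpansive on $X$.

The spaces $\ell_p^n$ with $2\le p<\infty$ are uniformly convex and 2-uniformly smooth. We write $t^+=\max\{t,0\}$, and $\varsigma^m$ for the tuple $\varsigma$ repeated $m$ times.

**Proposition 1** ([14])**.** *A real $q$-Lipschitz function on a subset of a metric space has a $q$-Lipschitz extension to the whole space.*

Put

$$\sigma_k=1/\varsigma_k-\mu,\qquad \alpha_k=\sigma_k^+,\qquad \beta_k=(-\sigma_k)^+,\qquad B=\mu I-A.$$

The $k$th inclusion in (1) says that $w_k\in Mx_k$, where

$$w_k=-\sigma_k(x_k-x_{k-1})-\mu x_k+Bx_{k-1}. \tag{5}$$

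An *array* is a symmetric real function $v_{ij}$ on $\mathbb Z_N\times\mathbb Z_N$ with $v_{ii}=0$. Inequalities between arrays refer to all entries with $i\ne j$. For $i\ne j$, define

$$\begin{aligned}(\mathcal Gv)_{ij}={}&\alpha_i(v_{i-1,j}-v_{ij})+\alpha_j(v_{i,j-1}-v_{ij})+Lv_{i-1,j-1}-\mu v_{ij}\\&+\beta_iv_{i-1,i}+\beta_jv_{j-1,j}.\end{aligned} \tag{6}$$

The first line alone defines an operator $\mathcal G_0$. We regard $\mathcal G$ as a matrix of order $N(N-1)/2$ and denote by

$$\lambda=\lambda(\varsigma,\mu,L)$$

the largest real part of its eigenvalues. The off-diagonal entries of $\mathcal G$ are nonnegative. Hence, by the Perron–Frobenius theorem, any eigenvector with positive entries belongs to the eigenvalue $\lambda$.

**Lemma 1.** *Let $A\in\mathcal A(\mu,L)$, let $M$ be accretive, and put $D_{kl}=\|x_k-x_l\|$ for given points $x_k\in C$. If $i\ne j$, $w_i+z\in Mx_i$ and $w_j\in Mx_j$, then $(\mathcal GD)_{ij}\ge-\|z\|$.*

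**Proof.** If $D_{ij}=0$, every term in (6) is nonnegative. Otherwise, choose $f$ of norm one with $f(x_i-x_j)=D_{ij}$ and $f(w_i+z-w_j)\ge0$. By (5),

$$-\|z\|\le-\sigma_if(x_i-x_{i-1})-\sigma_jf(x_{j-1}-x_j)-\mu D_{ij}+LD_{i-1,j-1}.$$

Moreover,

$$D_{ij}-D_{i-1,j}\le f(x_i-x_{i-1})\le D_{i-1,i},\qquad D_{ij}-D_{i,j-1}\le f(x_{j-1}-x_j)\le D_{j-1,j}.$$

Use the lower bound when the corresponding $\sigma$ is nonnegative, and the upper bound otherwise. □

An *arc* is a set of cyclically consecutive elements of $\mathbb Z_N$, possibly empty or full. Its *cut* is the array $\chi^S_{ij}=|1_S(i)-1_S(j)|$. Let $\mathcal K$ be the convex cone generated by the cuts of arcs. Its elements are the circular decomposable pseudometrics, and they satisfy Kalmanson's inequalities.

**Lemma 2** (cf. [15])**.** *For $d\in\mathcal K$ and $i\ne j$,*

$$\max\{d_{i-1,j}+d_{i,j-1},\ d_{i-1,i}+d_{j-1,j}\}\le d_{ij}+d_{i-1,j-1}. \tag{7}$$

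**Proof.** It suffices to take $d=\chi^S$. The points $i-1,i,j-1,j$, counted with multiplicity, are in cyclic order. If $S$ contains none or all of them, the three sums are $0$. If it contains one or three, they are all $1$. If it contains two, these are consecutive in the list and the right side is $2$. □

**Lemma 3.** *The following statements hold.*

(i) *There is $d\in\mathcal K$ with $d>0$ and $\mathcal Gd=\lambda d$. For a repeated tuple $\varsigma^m$, it can be chosen with $d_{i+N,j+N}=d_{ij}$.*

(ii) *If an array $v$ has a positive entry and $\mathcal Gv\ge av$, then $\lambda\ge a$. If in addition $\mathcal Gv>av$, then $\lambda>a$.*

(iii) *The number $\lambda$ is continuous and strictly increasing in $L$.*

**Proof.** (i) Let $\pi_k:\mathbb Z_N\to\mathbb Z_N$ send $k$ to $k-1$ and fix the other points, and let $\pi(i)=i-1$. For a map $\varphi$, put $(\varphi^*v)_{ij}=v_{\varphi(i),\varphi(j)}$. With $\gamma=1+\mu+\sum_k\alpha_k$, formula (6) becomes

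$$(\mathcal G+\gamma I)v=v+\sum_k\alpha_k\pi_k^*v+L\pi^*v+\sum_k\beta_kv_{k-1,k}\,\chi^{\{k\}}.$$

The preimage of an arc under $\pi_k$ or $\pi$ is an arc. Thus $\mathcal G+\gamma I$ maps $\mathcal K\setminus\{0\}$ into itself. Brouwer's theorem, applied to the normalized map on $\{v\in\mathcal K:\sum v_{ij}=1\}$, gives an eigenvector $d\in\mathcal K\setminus\{0\}$.

Suppose that $d_{ij}=0$ for some $i\ne j$. Then $0=(\mathcal Gd)_{ij}\ge Ld_{i-1,j-1}$, and by induction $d_{i-k,j-k}=0$ for all $k$. Now (7) gives $d_{k-1,k}=0$ for all $k$, so $d=0$ by the triangle inequality. This contradiction shows that $d>0$, and its eigenvalue is therefore $\lambda$. For $\varsigma^m$, average $d$ over the rotations by multiples of $N$, which preserve $\mathcal K$ and commute with $\mathcal G$.

(ii) Let $\theta=\max v_{ij}/d_{ij}>0$. At a maximizing pair, $(\mathcal Gv)_{ij}\le\theta(\mathcal Gd)_{ij}=\lambda v_{ij}$.

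(iii) Eigenvalues depend continuously on the matrix. Increasing $L$ strictly increases every entry of $\mathcal Gd$, so (ii) applies. □

The next lemma is a converse to Lemma 1.

**Lemma 4.** *Let $d\in\mathcal K$ satisfy $d>0$ and $\mathcal Gd>0$, and put $n=N(N-1)$. For every sufficiently small $\varepsilon>0$, there are a coordinate permutation $U$ of $\mathbb R^n$ and a Lipschitz mapping $M:\mathbb R^n\to\mathbb R^n$ such that:*

(i) *$M$ is $m$-accretive in $\ell_p^n$ for all sufficiently large $p$, including $p=\infty$;*

(ii) *system (1) with $A=\mu I-LU$ has a solution with $x_0=0$ and $\|x_i-x_j\|_\infty=d_{ij}+2\varepsilon$ for $i\ne j$.*

**Proof.** Fix an ordered pair $(i,j)$ with $i\ne j$. The functions

$$\overline f(k)=d_{kj},\qquad \underline f(k)=d_{ij}-d_{ik}$$

are 1-Lipschitz on $(\mathbb Z_N,d)$. They satisfy $\underline f\le\overline f$ and agree at $i$ and $j$. Set $f(i)=d_{ij}$, $f(j)=0$ and

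$$f(i-1)=\begin{cases}\overline f(i-1),&\sigma_i\ge0,\\ \underline f(i-1),&\sigma_i<0,\end{cases}\qquad f(j-1)=\begin{cases}\underline f(j-1),&\sigma_j\ge0,\\ \overline f(j-1),&\sigma_j<0.\end{cases}$$

These definitions are consistent when $i-1=j$ or $j-1=i$.

We claim that $f$ is 1-Lipschitz. Only the difference $\Delta=f(i-1)-f(j-1)$ needs checking, and only when its two values come from different functions.

- If $\sigma_i,\sigma_j\ge0$, then $\Delta\ge-d_{i-1,j-1}$ because $\underline f\le\overline f$. Also, $\Delta=d_{i-1,j}+d_{i,j-1}-d_{ij}\le d_{i-1,j-1}$ by (7).
- If $\sigma_i,\sigma_j<0$, then $\Delta\le d_{i-1,j-1}$ because $\underline f\le\overline f$. Also, $\Delta=d_{ij}-d_{i-1,i}-d_{j-1,j}\ge-d_{i-1,j-1}$ by (7).

By Proposition 1, $f$ extends to a 1-Lipschitz function $f^{ij}$ on $\mathbb Z_N$.

Index the coordinates of $\mathbb R^n$ by the ordered pairs, and put

$$(x_k)_{(i,j)}=f^{ij}(k)+\varepsilon\big(1_{\{i\}}(k)-1_{\{j\}}(k)\big),\qquad (Ux)_{(i,j)}=x_{(i-1,j-1)}.$$

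Translate the points so that $x_0=0$. Coordinate $(i,j)$ of $x_i-x_j$ equals $d_{ij}+2\varepsilon$, and every other coordinate is at most $d_{ij}+\varepsilon$. Applying this also to $x_j-x_i$ gives the distances in (ii).

Define $w_k$ by (5) with $B=LU$. The choice of $f^{ij}$ gives

$$(w_i-w_j)_{(i,j)}=(\mathcal Gd)_{ij}+O(\varepsilon),$$

which is positive for small $\varepsilon$. Consequently, for small $h>0$ and all $i\ne j$, every coordinate of $x_i-x_j-h(w_i-w_j)$ is strictly smaller than $\|x_i-x_j\|_\infty$. Exchanging $i$ and $j$ gives the same bound for the absolute values.

Thus $x_k\mapsto x_k-hw_k$ is $q$-Lipschitz in the supremum norm for some $q<1$. Extend it coordinatewise, by Proposition 1, to a $q$-Lipschitz self-mapping $T$ of $\ell_\infty^n$. This mapping is a contraction of $\ell_p^n$ whenever $qn^{1/p}<1$. For such $p$, the mapping $M=(I-T)/h$ is accretive, and $I+rM$ is onto by the contraction principle. Finally, $Mx_k=w_k$, so (1) holds. □

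**Lemma 5.** *Let $L_\nu\to L$. For each $\nu$, let $U_\nu$ be a linear isometry of a Banach space $X_\nu$ and let $M_\nu$ be $m$-accretive in $X_\nu$. Let $(x_k^\nu)_{k\in\mathbb Z}$ satisfy (4) for $\mu I-L_\nu U_\nu$ and $M_\nu$, with $\sup_\nu\|x_k^\nu\|<\infty$ for each $k$. Then, in an ultraproduct of the $X_\nu$ along a free ultrafilter, the classes $x_k=[x_k^\nu]$ satisfy (4) for some $A\in\mathcal A(\mu,L)$ and some $m$-accretive $M$.*

**Proof.** Take $A=\mu I-L[U_\nu]$. Let the graph of $M$ consist of the classes of bounded sequences from the graphs of the $M_\nu$. The norm inequality defining accretivity passes to the limit, and so does (5). Each $J_r^{M_\nu}$ is nonexpansive and sends $x_0^\nu+rw_0^\nu$ to $x_0^\nu$. These resolvents therefore map bounded sequences to bounded sequences, which shows that $I+rM$ is onto. □

## 3. Main Results

Call $\varsigma$ *reducing for $(\mu,L)$* if every solution of (1) is diagonal, for every Banach space $X$, every $C$, every $A\in\mathcal A(\mu,L)$ and every $m$-accretive $M$. Solvability of (3) is not assumed.

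**Theorem 1.** *Let $N\ge2$, $\mu\ge0$ and $L>0$. A tuple $\varsigma\in(0,\infty)^N$ is reducing for $(\mu,L)$ if and only if*

$$\lambda(\varsigma,\mu,L)<0.$$

*If $\lambda\ge0$, a solution of (1) with $N$ distinct components occurs in $\ell_\infty^{N(N-1)}$. If $\lambda>0$, one occurs in $\ell_p^{N(N-1)}$ for all sufficiently large finite $p$, with $A$ linear and $M$ single-valued and Lipschitz.*

**Proof.** The distance array $D$ of a nondiagonal solution has a positive entry, and $\mathcal GD\ge0$ by Lemma 1. Hence $\lambda\ge0$ by Lemma 3(ii).

Conversely, take $d$ from Lemma 3(i). If $\lambda>0$, apply Lemma 4. Since $U$ is an isometry of every $\ell_p^n$, the mapping $A=\mu I-LU$ belongs to $\mathcal A(\mu,L)$.

If $\lambda=0$, the same $d$ satisfies the hypothesis of Lemma 4 with $L+1/\nu$ in place of $L$. Apply that lemma with $\varepsilon_\nu\to0$ and $p=\infty$, and then apply Lemma 5. An ultrapower of $\ell_\infty^n$ is $\ell_\infty^n$ itself, and the limiting solution has $\|x_i-x_j\|_\infty=d_{ij}>0$ for $i\neq j$. □

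We turn to $L=\mu$, the case in which $I-A/\mu$ is nonexpansive. Here small parameters cannot compensate for a large one once the tuple is repeated.

**Theorem 2.** *Let $\mu>0$ and $b=\sum_{k=1}^N\big(1-\frac1{\mu\varsigma_k}\big)^+$.*

(a) *If $b>0$, then $\lambda(\varsigma^m,\mu,\mu)>0$ for every integer $m\ge2+\frac1{2b}$. Consequently, (4) has a nonconstant periodic orbit in some $\ell_p^n$, $2\le p<\infty$, for an $m$-accretive $M$ and an inverse-strongly accretive $A\in\mathcal A(\mu,\mu)$ such that (3) has exactly one solution.*

(b) *All the tuples $\varsigma^m$ are reducing for $(\mu,\mu)$ if and only if $\varsigma_k\le1/\mu$ for every $k$, with strict inequality for at least one $k$.*

**Proof.** Replacing $(A,M,\varsigma)$ by $(A/\mu,M/\mu,\mu\varsigma)$, we may assume that $\mu=L=1$. Then $b=\sum_{k=1}^N\beta_k$.

(a) Put

$$\tau_k=\min\{\varsigma_k,1\}=\frac1{1+\alpha_k},\qquad \tau=\sum_{k=1}^N\tau_k.$$

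If $\beta_k>0$, then $\tau_k=1$. In particular, $\tau\ge1$. For $i\le j\le i+mN$, let $g=\tau_{i+1}+\dots+\tau_j$ and $u_{ij}=g(m\tau-g)$. This defines an array on $\mathbb Z_{mN}$.

The three shifts in $\mathcal G_0$ change $g$ by $\tau_i$, $-\tau_j$ and $\tau_i-\tau_j$, and have coefficients $\alpha_i$, $\alpha_j$ and $1$. The first-order terms cancel, so

$$(\mathcal G_0u)_{ij}=-\alpha_i\tau_i^2-\alpha_j\tau_j^2-(\tau_i-\tau_j)^2=-1+\tau_i\tau_j+(1-\tau_i)(1-\tau_j)>-1.$$

Define an $N$-periodic sequence by

$$h_k-h_{k-1}=\frac{\tau\beta_k}{2b}-\frac{\tau_k}2,\qquad \max_kh_k=0.$$

The increments sum to zero over a period, and their negative parts sum to at most $\tau/2$. Hence $h_k\ge-\tau/2$.

Put $v_{ij}=u_{ij}+h_i+h_j$ for $i\ne j$. Since $v_{ii}=0\ge2h_i$, we have

$$(\mathcal G_0v)_{ij}\ge(\mathcal G_0u)_{ij}+\frac{h_{i-1}-h_i}{\tau_i}+\frac{h_{j-1}-h_j}{\tau_j}>-\frac\tau{2b}(\beta_i+\beta_j).$$

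Whenever $\beta_k>0$,

$$v_{k-1,k}\ge m\tau-1-\tau\ge(m-2)\tau\ge\frac\tau{2b}.$$

Thus $v$ has a positive entry and $\mathcal Gv>0$. Lemma 3(ii) gives $\lambda(\varsigma^m,1,1)>0$.

By continuity, $\lambda(\varsigma^m,1,L')>0$ for some $L'\in(0,1)$. Lemmas 3 and 4 give a nonconstant periodic orbit with $A=I-L'U$. This mapping is strongly accretive and Lipschitz, hence inverse-strongly accretive. Since $J_1^M(I-A)$ is a contraction, (3) has exactly one solution.

(b) By (a) and Theorem 1, we need only consider $b=0$. If all $\varsigma_k=1$, then $\mathcal G\mathbf 1=0$, where $\mathbf 1$ has all off-diagonal entries equal to one. Hence $\lambda=0$, and $\varsigma$ is not reducing.

Suppose instead that some $\alpha_k>0$ and that $\lambda(\varsigma^m,1,1)\ge0$. At a pair maximizing the positive eigenvector $d$, each difference in (6) with a positive coefficient must vanish. The maximum is therefore preserved by rotating the pair, and by moving an endpoint from $k$ to $k-1$. These moves can bring the two endpoints together, so $\max d=0$, a contradiction. Thus $\lambda(\varsigma^m,1,1)<0$, and Theorem 1 applies. □

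If all $\varsigma_k\le1/\mu$ and $L<\mu$, every step of (4) is a contraction. When some step exceeds $1/\mu$, the repeated systems determine the exact range of convergence.

**Theorem 3.** *Let $\mu>0$ and $\max_k\varsigma_k>1/\mu$. Put*

$$L_*=\inf\{L>0:\lambda(\varsigma^m,\mu,L)\ge0\text{ for some }m\ge1\}.$$

*Then $L_*<\mu$, and the following statements hold for $L>0$.*

(a) *If $L<L_*$, there is $q\in(0,1)$, depending only on $\varsigma,\mu,L$, with the following property. In every Banach space, for all $A\in\mathcal A(\mu,L)$ and all $m$-accretive $M$, every orbit of (4) satisfies $\|x_k-x^*\|=O(q^k)$, where $x^*$ is the unique solution of (3).*

(b) *If $L>L_*$, then (4) has a nonconstant periodic orbit for some such $A,M$ in some $\ell_p^n$, $2\le p<\infty$.*

(c) *If $L=L_*$, then (4) has an orbit that does not converge strongly, for some such $A,M$ in some Banach space.*

**Proof.** Theorem 2(a) and Lemma 3(iii) give $L_*<\mu$. If $L>L_*$, then $\lambda(\varsigma^m,\mu,L)>0$ for some $m$, so (b) follows from Theorem 1.

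For (c), put $L_\nu=L+1/\nu$ and choose $m_\nu$ with $\lambda(\varsigma^{m_\nu},\mu,L_\nu)>0$. Normalize the periodic eigenvectors of Lemma 3(i) by $\sum_{k=1}^Nd_{k-1,k}=1$. Apply Lemma 4 with $\varepsilon_\nu\to0$ and $p=\infty$, followed by Lemma 5. In the resulting orbit, any $N$ consecutive increments have total length one. Thus the orbit does not converge strongly.

We prove (a) in three steps.

*Step 1: reduction to a finite matrix.* Let $0<L<\mu$. Consider the space $E$ of bounded functions $v_{ij}$ on the integer pairs $i<j$ with $v_{i+N,j+N}=v_{ij}$. With the convention $v_{ii}=0$, formula (6) defines $\mathcal G$ and $\mathcal G_0$ on $E$. Set

$$\kappa_{ij}=\mu+\alpha_i+\alpha_j,\qquad (\mathcal Pv)_{ij}=\frac{\alpha_iv_{i-1,j}+\alpha_jv_{i,j-1}+Lv_{i-1,j-1}}{\kappa_{ij}}.$$

Since $\|\mathcal P\|<1$ in the supremum norm, $-\mathcal G_0$ has the positive inverse $\mathcal S=\sum_{k\ge0}\mathcal P^k\kappa^{-1}$.

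Let $\Lambda=\{k\in\mathbb Z_N:\beta_k>0\}$. Define $\mathcal R:E\to\mathbb R^\Lambda$ and $\mathcal C:\mathbb R^\Lambda\to E$ by

$$(\mathcal Rv)_k=v_{k-1,k},\qquad(\mathcal Cy)_{ij}=\beta_iy_i+\beta_jy_j,$$

where $y_k=0$ for $k\notin\Lambda$. Then $\mathcal G=\mathcal G_0+\mathcal C\mathcal R$. Put $\Gamma(L)=\mathcal R\mathcal S\mathcal C$.

The entries of $\Gamma(L)$ are power series in $L$ with nonnegative coefficients. None is constant, because repeated shifts $(i,j)\mapsto(i-1,j-1)$ lead from any adjacent pair to every adjacent pair modulo $N$. The spectral radius $r(\Gamma(L))$ is therefore continuous and strictly increasing on $(0,\mu)$. We claim that

$$L<L_*\iff r(\Gamma(L))<1. \tag{8}$$

Define $\mathcal S_m$ and $\Gamma_m$ in the same way on the pairs with $0<j-i<mN$, assigning the value zero at $j-i=mN$. Each term of the series for $\Gamma$ is unaffected by this truncation when $m$ is large. Hence $\Gamma_m$ increases entrywise to $\Gamma$.

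Lift the periodic positive eigenvector $d$ for $\varsigma^m$ to these pairs, and put $y=\mathcal Rd$. Applying $\mathcal R\mathcal S_m$ to the eigenvalue equation gives

$$\Gamma_my-y=\lambda(\varsigma^m,\mu,L)\,\mathcal R\mathcal S_md.$$

Both $y$ and $\mathcal R\mathcal S_md$ are positive. Thus $r(\Gamma_m)-1$ has the same sign as $\lambda(\varsigma^m,\mu,L)$.

If $r(\Gamma(L))<1$, this inequality persists at some $L'\in(L,\mu)$. All the numbers $\lambda(\varsigma^m,\mu,L')$ are then negative, so $L_*\ge L'>L$. Conversely, if $L<L'<L_*$, then $r(\Gamma_m(L'))<1$ for all $m$, whence $r(\Gamma(L))<r(\Gamma(L'))\le1$. This proves (8).

*Step 2: a decaying majorant.* Let $L<L_*$. By (8), we may define

$$y=(I-\Gamma)^{-1}\mathcal R\mathcal S\mathbf1\ge0,\qquad v=\mathcal S(\mathbf1+\mathcal Cy).$$

Then $\mathcal Rv=y$, $\mathcal Gv=-\mathbf1$ and $\inf v_{ij}>0$. Put $K=\sup\kappa_{ij}v_{ij}$, choose $q\in(0,1)$ with $(q^{-1}-1)K\le\frac12$, and set $V_{ij}=q^{i^+}v_{ij}$ for $i<j$.

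Formula (6) also makes sense for nonperiodic functions. Every pair occurring in it has smaller index at least $i-1$. Therefore

$$(\mathcal GV)_{ij}\le q^{i^+}\big[-1+(q^{-1}-1)K\big]\le-\tfrac12q^{i^+}. \tag{9}$$

*Step 3: comparison.* Consider an orbit of (4). After discarding one period, we may assume that $Mx_0\ne\emptyset$. Choose $z\in Ax_0+Mx_0$ and put $x_k=x_0$ for $k<0$. Then $w_k+z\in Mx_k$ for $k\le0$, while $w_k\in Mx_k$ for $k\ge1$.

Let $D_{ij}=\|x_i-x_j\|$. For $j\le0$ we have $D_{ij}=0$, and for $j\ge1$ we can use Lemma 1, whose proof does not involve periodicity. In both cases,

$$(\mathcal GD)_{ij}\ge-\|z\|q^{i^+}\qquad(i<j). \tag{10}$$

For fixed $k\ge1$, the number $\theta=\sup_{i<j\le k}D_{ij}/V_{ij}$ is finite. The operator $\mathcal G+\kappa$ has nonnegative coefficients and does not increase the larger index. Hence (9) and (10) give, for $i<j\le k$,

$$\kappa_{ij}D_{ij}\le\theta\kappa_{ij}V_{ij}-\big(\theta/2-\|z\|\big)q^{i^+}.$$

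If $\theta>2\|z\|$, this implies $\theta\le\theta-(\theta/2-\|z\|)/K$, which is impossible. Thus $\theta\le2\|z\|$ for every $k$, and

$$\|x_i-x_j\|\le2\|z\|\,\|v\|_\infty\,q^i\qquad(0\le i<j).$$

The orbit converges at the asserted rate. By continuity of the steps in (4), its limit solves (3). The solution is unique because $A$ is strongly accretive with constant $\mu-L$. □

The criterion has a closed form in the following cases. Part (a) is elementary, and we record it for its bearing on [1].

**Corollary 1.** *Let $\mu\ge0$ and $L>0$.*

(a) *A pair $(\varsigma_1,\varsigma_2)$ is reducing for $(\mu,L)$ if and only if $1/\varsigma_1+1/\varsigma_2>\mu+L$. In particular, the two limits $x^*$ and $y^*$ in [1, Corollaries 1 and 2] always coincide.*

(b) *If $\mu s\le1$, the $N$-tuple $(s,\dots,s)$ is reducing for $(\mu,L)$ if and only if*

$$L<\mu+4\Big(\frac1s-\mu\Big)\sin^2\frac\pi{2N}.$$

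**Proof.** For $N=2$, the matrix $\mathcal G$ is the number $\mu+L-1/\varsigma_1-1/\varsigma_2$. The cited corollaries have $\mu=L=c^2/\zeta$ and $\varsigma_k<1/\mu$. In (b), the positive array $d_{ij}=|\sin(\pi(i-j)/N)|$ satisfies $d_{i-1,j}+d_{i,j-1}=2\cos(\pi/N)d_{ij}$. Hence $\lambda=L-\mu-4(1/s-\mu)\sin^2(\pi/2N)$. □

Non-Hilbert examples are needed here. Let $\mu=0$, let $X$ be a Hilbert space, and put $y_k=x_k-x_{k-1}$ for a solution of (1) with all parameters equal to $s$. Summing the monotonicity inequalities for consecutive points gives

$$\sum_k\|y_{k+1}-y_k\|^2\le2sL\sum_k\|y_k\|^2.$$

Since $\sum_ky_k=0$, Parseval's identity bounds the left side below by $4\sin^2(\pi/N)\sum_k\|y_k\|^2$. So the solution is diagonal whenever $sL<2\sin^2(\pi/N)$. For $N\ge3$, this range is strictly larger than the one in Corollary 1(b).

Finally, we make Theorem 3 explicit for the iteration associated with (2), with one short and one long step.

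**Corollary 2.** *Let $0<L<1$ and $0<s<1<t$. Let $\xi\in(0,1)$ solve $(1-\xi)^2=\omega\xi$, where*

$$\omega=\frac{(1+sL)^2(1-L)(2-s-sL)}{sL^2(1-s)^2}.$$

*Iteration (4) with alternating steps $s,t$ converges strongly in every Banach space, for all $A\in\mathcal A(1,L)$, all $m$-accretive $M$ and all starting points, if and only if*

$$\Big(1-\frac1t\Big)\left[s+\frac{2(1-s)(1-\xi)}{(1-L)(1+sL)^2}\right]<1-sL. \tag{11}$$

**Proof.** Assign $s$ to the odd indices and $t$ to the even ones, and put $\alpha=1/s-1$. Let $v\in E$ be the unique function for which $-(\mathcal G_0v)_{ij}$ is the number of even indices among $i,j$. Write $v_{i,i+k}$ as $a_k$, $b_k$, $c_k$ or $e_k$ according as the pair $(i,i+k)$ is (even, even), (odd, odd), (odd, even) or (even, odd). Then $\Gamma=(1-1/t)c_1$. With $a_0=0$, the equations for $v$ are

$$\begin{aligned}a_k&=Lb_k+2,&(1+2\alpha)b_k&=\alpha(e_{k+1}+c_{k-1})+La_k&&(k\ge2\text{ even}),\\ c_k/s&=\alpha a_{k+1}+Le_k+1,& e_k/s&=\alpha a_{k-1}+Lc_k+1&&(k\ge1\text{ odd}).\end{aligned}$$

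The second line gives

$$c_k=\frac{(1-s)(a_{k+1}+sLa_{k-1})}{1-s^2L^2}+\frac s{1-sL},$$

and the same formula for $e_k$ with $a_{k+1}$ and $a_{k-1}$ exchanged. Substitution in the first line yields

$$a_{k+2}-2a_k+a_{k-2}=\omega(a_k-a_\infty),\qquad a_\infty=\frac2{(1-L)(1+sL)}.$$

Boundedness forces $a_{2k}=a_\infty(1-\xi^k)$. Hence (11) is the inequality $\Gamma<1$, and the result follows from (8) and Theorem 3. □

For fixed $s$ and $L\uparrow1$, the boundary of (11) satisfies

$$t-1\sim(1+s)\sqrt{s(1-s)(1-L)/8}.$$

Multiplying the Lipschitz constants of the two steps gives the sufficient condition $(1-s+sL)(t-1+tL)<1$, whose boundary satisfies only $t-1\sim(1+s)(1-L)/2$.

## 4. Conclusions

For mappings in $\mathcal A(\mu,L)$ and $m$-accretive operators in arbitrary Banach spaces, one eigenvalue decides whether the cyclic system (1) can have nondiagonal solutions. When some parameter exceeds $1/\mu$, the eigenvalues of the repeated systems also give the exact range of $L$ in which (4) always converges strongly. Away from the thresholds, the counterexamples lie in finite-dimensional spaces $\ell_p^n$ with $p<\infty$ depending on the parameters. We have not determined the corresponding ranges for a fixed $p$ or for a prescribed constant of inverse-strong accretivity. How do they depend on $p$?

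## References

1. Ceng, L.C.; Postolache, M.; Yao, Y. Iterative algorithms for a system of variational inclusions in Banach spaces. *Symmetry* **2019**, *11*, 811.
2. Verma, R.U. Projection methods, algorithms, and a new system of nonlinear variational inequalities. *Comput. Math. Appl.* **2001**, *41*, 1025–1031.
3. Ceng, L.C.; Wang, C.Y.; Yao, J.C. Strong convergence theorems by a relaxed extragradient method for a general system of variational inequalities. *Math. Methods Oper. Res.* **2008**, *67*, 375–390.
4. Qin, X.; Chang, S.S.; Cho, Y.J.; Kang, S.M. Approximation of solutions to a system of variational inclusions in Banach spaces. *J. Inequal. Appl.* **2010**, *2010*, 916806.
5. Grimmer, B. Provably faster gradient descent via long steps. *SIAM J. Optim.* **2024**, *34*, 2588–2608.
6. Bok, J.; Altschuler, J.M. Accelerating proximal gradient descent via silver stepsizes. arXiv:2412.05497.
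7. Combettes, P.L.; Madariaga, J.I. A geometric framework for stochastic iterations. arXiv:2504.02761.
8. Goujaud, B.; Dieuleveut, A.; Taylor, A. Counter-examples in first-order optimization: A constructive approach. *IEEE Control Syst. Lett.* **2023**, *7*, 2485–2490.
9. Crandall, M.G.; Liggett, T.M. Generation of semi-groups of nonlinear transformations on general Banach spaces. *Amer. J. Math.* **1971**, *93*, 265–298.
10. Kobayashi, Y. Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups. *J. Math. Soc. Japan* **1975**, *27*, 640–665.
11. Busenberg, S.; Fisher, D.; Martelli, M. Minimal periods of discrete and smooth orbits. *Amer. Math. Monthly* **1989**, *96*, 5–17.
12. Bravo, M.; Cominetti, R. Sharp convergence rates for averaged nonexpansive maps. *Israel J. Math.* **2018**, *227*, 163–188.
13. Kato, T. Nonlinear semigroups and evolution equations. *J. Math. Soc. Japan* **1967**, *19*, 508–520.
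14. McShane, E.J. Extension of range of functions. *Bull. Amer. Math. Soc.* **1934**, *40*, 837–842.
15. Chepoi, V.; Fichet, B. A note on circular decomposable metrics. *Geom. Dedicata* **1998**, *69*, 237–240.
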